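\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,booktabs,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Exp}{Exp}

\title{\bfseries Invex Programs: Optimal Acceleration Without the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invex function satisfies the gradient inequality of convex analysis with $y-x$ replaced by a kernel $\eta(y,x)$. Barik, Sra and Honorio proved an $\calO(1/k)$ rate for smooth invex functions whose kernel is known and satisfies a quadratic triangle inequality. We obtain the rate $\calO(1/k^2)$ without that inequality and without evaluating the kernel. If $f$ is $L$-smooth, and $\eta(x^*,\cdot)$ is $\Lambda$-Lipschitz and bounded by $D$ on the initial sublevel set, our method has error $\calO(LD^2\min\{\Lambda/k^2,1/k\})$ after $k$ gradients and $\calO(k\log k)$ function values. We prove a lower bound that matches this expression in all four parameters. For $\mu$-strongly invex functions, we obtain linear convergence with $\sqrt{\Lambda L/\mu}$ in place of $L/\mu$, and this factor is also optimal. Acceleration extends to programs with convex constraints.
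\end{abstract}

\section{Introduction}

Invexity is the property that makes every stationary point of a function a global minimizer \citep{hanson,benisrael}. It gives no rate of convergence by itself, so a quantitative theory must assume something about the kernel $\eta$. \citet{barik} assume that there are $b,c>0$ such that, for all $x,y,z$,
\begin{equation}\label{eq:triangle}
\|\eta(y,z)\|^2\le\|\eta(x,z)\|^2+b\|\eta(y,x)\|^2-c\inner{\eta(y,x)}{\eta(z,x)}.
\end{equation}
Their main theorem gives the rate $\calO(1/k)$ for the method that solves $\eta(x_{k+1},x_k)=-\alpha\nabla f(x_k)$ at each step. They ask whether their assumptions can be relaxed, and under what conditions acceleration is possible.

We answer both questions with one condition: Lipschitz continuity of the vector field $x\mapsto\eta(x^*,x)$, where $x^*$ is a minimizer. On a compact sublevel set, this holds for every continuously differentiable kernel. In contrast, a regular kernel satisfies \eqref{eq:triangle} only when it comes from geodesics (Proposition~\ref{prop:rigid}).

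\paragraph{Related work.}
The acceleration of \citet{nesterov} has been extended to several particular kernels. For quasar-convex functions, where $\eta(x^*,x)$ is a multiple of $x^*-x$, \citet{hinder} give a nearly optimal method based on a binary search, and \citet{mrquasar} treats constraints. For geodesically convex functions, where $\eta(y,x)=\Exp_x^{-1}(y)$, accelerated methods include those of \citet{kimyang}, \citet{mrp}, \citet{mrcp} and \citet{zhou}; \citet{cb} prove lower bounds. In both settings, $-\eta(x^*,\cdot)$ is the gradient of a multiple of the squared distance to $x^*$, and the analyses are built on that distance. Our vector field need not be the gradient of any function.

Less is known for other kernels. When $f$ is convex after an unknown change of variables, \citet{fhh} obtain $\widetilde{\calO}(1/\varepsilon)$ iterations in the smooth noiseless case. Under the Polyak--{\L}ojasiewicz (PL) inequality \citep{karimi}, acceleration is impossible \citep{yue}. Our bounds show that the Lipschitz constant of the kernel governs the transition between this negative result and Nesterov's rate. We do not know of an earlier accelerated rate for general Lipschitz kernels.

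\paragraph{Summary of contributions}
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item We give a method with rate $\calO(1/k^2)$ that needs neither \eqref{eq:triangle} nor access to $\eta$ (Theorem~\ref{thm:main}).
\item We prove an accelerated linear rate for strongly invex functions (Theorem~\ref{thm:strong}).
\item We obtain both kinds of acceleration under convex constraints (Theorem~\ref{thm:proj}).
\item We prove matching lower bounds, including the dependence on the kernel (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Iterations needed to reach error $\varepsilon$, with $F_0=f(x_0)-f(x^*)$ and $M=\|\eta(x_0,x^*)\|$. The middle column omits geometric constants such as $b$ and $c$. Our iterations cost one gradient and logarithmically many function values without constraints, and polylogarithmically many oracle calls with constraints.}
\begin{tabular}{lcc}
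\toprule
 & \citet{barik} & This paper\\
\midrule
Kernel & known, satisfies \eqref{eq:triangle} & unknown, $\Lambda$-Lipschitz\\
\textbf{Unconstrained} & &\\
Invex & $\calO(LM^2/\varepsilon)$ & $\calO(\sqrt{\Lambda LD^2/\varepsilon})$\\
Strongly invex & $\calO((L/\mu)\log\frac1\varepsilon)$ & $\calO(\sqrt{\Lambda L/\mu}\,\log\frac1\varepsilon)$\\
\textbf{Constrained} & &\\
Invex & $\calO(1/\varepsilon)$ & $\calO(\sqrt{(\Lambda LD^2+\Lambda^2F_0)/\varepsilon})$\\
Strongly invex & $\calO((L/\mu)\log\frac1\varepsilon)$ & $\calO((\Lambda+\sqrt{\Lambda L/\mu})\log\frac1\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Invexity}

Let $\calC$ be a complete connected Riemannian manifold with distance $d$. The main case is $\calC=\real^n$, where $\Exp_x(v)=x+v$ and parallel transport is the identity.

\begin{definition}[Invex and smooth functions]
Let $f:\calC\to\real$ be differentiable and let $\eta(y,x)\in T_x\calC$. We call $f$ \emph{$\mu$-strongly $\eta$-invex} if
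\[
f(y)\ge f(x)+\inner{\nabla f(x)}{\eta(y,x)}+\tfrac{\mu}{2}\|\eta(y,x)\|^2\qquad\text{for all }x,y,
\]
and \emph{$\eta$-invex} if this holds with $\mu=0$. We call $f$ \emph{$L$-smooth} if
\[
f(\Exp_x v)\le f(x)+\inner{\nabla f(x)}{v}+\tfrac L2\|v\|^2\qquad\text{for all }x,v.
\]
\end{definition}

We minimize $f$ over a set $\calA$, which equals $\calC$ except in Section~\ref{sec:proj}. Fix a starting point $x_0\in\calA$ and a minimizer $x^*\in\calA$, and write
\[
F(x)=f(x)-f(x^*),\qquad S=\{x\in\calA: f(x)\le f(x_0)\},\qquad W(x)=-\eta(x^*,x).
\]
The only consequence of invexity used in our upper bounds is
\begin{equation}\label{eq:invex}
\inner{\nabla f(x)}{W(x)}\ge F(x)+\tfrac\mu2\|W(x)\|^2\qquad\text{for }x\in S.
\end{equation}

\begin{assumption}[Lipschitz kernel]\label{as:lip}
There is $\Lambda\ge1$ such that $\|W(p)-W(q)\|\le\Lambda\ell$ whenever $p,q\in S$ are joined by a geodesic of length $\ell$. The two vectors are compared by parallel transport along that geodesic.
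\end{assumption}

In $\real^n$, this says that $W$ is $\Lambda$-Lipschitz on $S$. In general it holds whenever $S$ is compact and $W$ is $C^1$. Indeed, geodesics from $S$ of length at most $1$ stay in a compact set, and longer ones are handled by the boundedness of $W$ on $S$.

Inequality \eqref{eq:triangle} is much more restrictive for regular kernels. Following \citet{pini}, \citet{barik} work with kernels generated by curves: any two points are joined by a $C^1$ curve $\gamma$ such that
\begin{equation}\label{eq:curves}
\eta(\gamma(t),\gamma(u))=(t-u)\dot\gamma(u)\qquad\text{for }t,u\in[0,1].
\end{equation}

\begin{proposition}[The triangle inequality forces geodesics]\label{prop:rigid}
Let $\eta$ be $C^1$, with $\eta(x,x)=0$, and suppose that the derivative of $\eta(\cdot,x)$ at $x$ is the identity. If $\eta$ is generated by curves and satisfies \eqref{eq:triangle}, then every curve satisfying \eqref{eq:curves} is a minimizing geodesic.
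\end{proposition}

For such kernels, the theorem of \citet{barik} is therefore a statement about geodesically convex functions. Their notion of smoothness, which is expressed through $\eta$, then becomes the usual one.

\section{Accelerated first order algorithm}

We describe the unconstrained method and its rates, then add constraints, and finally give lower bounds. All proofs are in the appendix.

\subsection{Accelerated invex descent method}

The method keeps a point $x$ and a momentum $v$. Each iteration moves along a geodesic to a point $y$, takes a gradient there, and moves along a second geodesic to $x^+$. Throughout, we identify tangent spaces by parallel transport along this path. We write $x_k$ for the point reached after $k$ iterations in total.

\begin{algorithm}[ht]
\caption{Accelerated Invex Descent}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $x=x_0$, $L$, $\Lambda$, a constant $\Gamma$, and epoch lengths $N_0,N_1,\ldots\ge\Gamma\Lambda$
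\FOR{$j=0,1,\ldots$}
\STATE $\theta\gets\Gamma\Lambda/N_j$ and $v\gets0$
\FOR{$N_j$ iterations}
\STATE $(y,g,x^+)\gets\textsc{Step}(x,v,\theta)$
\STATE $v\gets(v-g)/(1+\theta)$ and $x\gets x^+$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $f$ need not be convex in the direction $v$, we choose $y$ by bisection. \citet{hinder} use a binary search for the same reason.

\paragraph{Bisection.}
The input is a tolerance and a function $\Phi$ on $[0,1]$ with $\Phi(0)\le f(x)$. Put $h=\max\{0,f(x)-\Phi(1)\}$ and $[t_-,t_+]=[0,1]$. While $t_+-t_-$ exceeds the tolerance, take the midpoint $t$. Set $t_-\gets t$ if $\Phi(t)\le f(x)-th$, and set $t_+\gets t$ otherwise. This maintains $\Phi(t_-)\le f(x)-t_-h$ and $\Phi(t_+)\ge f(x)-t_+h$. At termination, therefore,
\begin{equation}\label{eq:bisect}
\Phi(t_-)\le f(x),\qquad \Phi(t_+)-\Phi(t_-)\ge-(t_+-t_-)h.
\end{equation}

\paragraph{The unconstrained step.}
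Bisect $\Phi(t)=f(\Exp_x(tv))$ with tolerance $\theta$. Set $y=\Exp_x(t_-v)$ and $g=\nabla f(y)/L$. Let $x^+$ be whichever of $\Exp_x(v)$ and $\Exp_y(-g)$ has the smaller value of $f$. This costs one gradient and $\calO(\log(2/\theta))$ function values. With this step we take $\Gamma=384$. We have not tried to optimize constants.

\subsection{Convergence of accelerated invex descent method}

\begin{theorem}[Acceleration for invex functions]\label{thm:main}
Let $f$ be $L$-smooth and $\eta$-invex. Suppose that Assumption~\ref{as:lip} holds and that $\|\eta(x^*,x)\|\le D$ on $S$. Then Algorithm~\ref{alg:main} with $N_j=2^j\lceil\Gamma\Lambda\rceil$ satisfies, for all $k\ge1$,
\[
f(x_k)-f(x^*)\le LD^2\min\Big\{\frac{C\Lambda}{k^2},\frac2k\Big\},
\]
where $C$ is an absolute constant. Computing $x_k$ takes $k$ gradients and $\calO(k\log(k+1))$ function values.
\end{theorem}

The algorithm does not need to know $D$. Note that $D$ bounds the kernel on $S$, whereas \citet{barik} use \eqref{eq:triangle} to express their bound through its initial size. Also, for irregular kernels we do not claim that \eqref{eq:triangle} implies Assumption~\ref{as:lip}.

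Under strong invexity, no bound on the size of the kernel is needed. Nor do we need the comparison between $\|\eta(x,y)\|$ and $\|\eta(y,x)\|$ assumed by \citet{barik}.

\begin{theorem}[Acceleration for strongly invex functions]\label{thm:strong}
Let $f$ be $L$-smooth and $\mu$-strongly $\eta$-invex, with $0<\mu\le L$, and let Assumption~\ref{as:lip} hold. Run Algorithm~\ref{alg:main} with every epoch of length $N=\lceil\Gamma\max\{\Lambda,\sqrt{2\Lambda L/\mu}\}\rceil$. Then
\[
F(x_k)\le\min\big\{5^{-\lfloor k/N\rfloor},\,(1-\mu/L)^k\big\}F(x_0).
\]
In particular, $\calO(\sqrt{\Lambda L/\mu}\,\log(2F(x_0)/\varepsilon))$ gradients suffice to reach error $\varepsilon\le F(x_0)$.
\end{theorem}

The proofs combine two estimates. First, the decrease in $f$ during an epoch bounds $\theta\sum\|v\|^2$. Second, by \eqref{eq:invex}, each gradient lowers $\inner vW$ by at least $F(y)/L$. This inner product can recover only through the variation of $W$ or through friction, and the first estimate controls both. Hence $F$ cannot stay large.

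Cross terms of this kind are classical for $W=x-x^*$ \citep{su} and for $W=-\Exp_x^{-1}(x^*)$ \citep{alimisis}. There the friction term is the derivative of a squared distance, so it telescopes. We estimate it by the Cauchy--Schwarz inequality instead, which removes the need for \eqref{eq:triangle}.

\subsection{Projected accelerated invex descent method}\label{sec:proj}

Let $\calC=\real^n$ and let $\calA$ be closed and convex, with Euclidean projection $\Pi$. We require $\eta(x^*,x)$ to lie in the tangent cone of $\calA$ at each $x\in S$. This holds when $\calA$ is an $\eta$-invex set in the sense of \citet{barik}, that is, when it contains the curves \eqref{eq:curves} between its points. We search along an approximate Moreau envelope, an approach taken for quasar-convex functions by \citet{mrquasar}.

\paragraph{The projected step.}
Let $m$ be the least integer with $(2/3)^{m-1}\le\theta/32$. For $t\in[0,1]$, define
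\[
H_t(p)=f(p)+L\|p-x-tv\|^2,\qquad p_0=x,\qquad p_{i+1}=\Pi\Big(p_i-\frac{\nabla H_t(p_i)}{3L}\Big),
\]
and put $p(t)=p_m$. Bisect $\Phi(t)=H_t(p(t))$ with tolerance $\theta/8$. Using the inner iterates for $t=t_-$, set
\[
y=p_m,\qquad g=2(x+t_-v-y)+(p_{m-1}-p_m)+\frac{\nabla f(p_m)-\nabla f(p_{m-1})}{L}.
\]
Let $x^+$ be whichever of $y$ and $p(1)$ has the smaller value of $f$. This costs $\calO(\log^2(2/\theta))$ gradients, function values and projections. With this step we take $\Gamma=1536$.

\begin{theorem}[Acceleration with constraints]\label{thm:proj}
In this setting, let $f$ be $\eta$-invex, let $\nabla f$ be $L$-Lipschitz on $\calA$, and let Assumption~\ref{as:lip} hold.
\begin{enumerate}
\item[(a)] If $\|\eta(x^*,x)\|\le D$ on $S$, the epoch lengths of Theorem~\ref{thm:main} give
\[
F(x_k)\le C\,\frac{\Lambda LD^2+\Lambda^2F(x_0)}{k^2}
\]
for an absolute constant $C$.
\item[(b)] If $f$ is $\mu$-strongly $\eta$-invex, the epoch length $N$ of Theorem~\ref{thm:strong} gives $F(x_k)\le5^{-\lfloor k/N\rfloor}F(x_0)$.
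\end{enumerate}
\end{theorem}

Here $\nabla f(x^*)$ need not vanish, and every query is feasible.

\subsection{Optimality of the rates}

We consider two classes of algorithms on Euclidean spaces. A \emph{deterministic method} may query any point, and each query returns the value and the gradient. A \emph{span method} may be randomized and receives function values for free, but its gradient queries and its output must lie in $x_0$ plus the span of the earlier gradients. Algorithm~\ref{alg:main} with the unconstrained step belongs to both classes.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for every deterministic method and every span method making $k\ge1$ queries. In both parts the instance is unconstrained, has an $L$-Lipschitz gradient, and has a globally $\Lambda$-Lipschitz field $\eta(x^*,\cdot)$.
\begin{enumerate}
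\item[(a)] For all $L,D>0$ and $\Lambda\ge1$, there is an $\eta$-invex instance with $\|\eta(x^*,\cdot)\|\le D$ on $S$ on which the output $\hat x$ satisfies
\[
F(\hat x)\ge c_0LD^2\min\Big\{\frac{\Lambda}{k^2},\frac1k\Big\}.
\]
\item[(b)] If $\Lambda\ge258$, $L/\mu\ge10^5\Lambda$ and $k\le c_0\sqrt{\Lambda L/\mu}$, there is a $\mu$-strongly $\eta$-invex instance on which $F(\hat x)\ge F(x_0)/6>0$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:main} is optimal up to a constant among span methods, and up to one logarithm in the number of queries among deterministic methods. Taking $\Lambda\ge k$ shows that a bound on the size of the kernel alone does not allow acceleration.

\section{Applications}

\subsection{Convexity after an unknown change of variables}

Let $f=H\circ\varphi$ be $L$-smooth, where $H$ is convex and differentiable and $\varphi$ is a diffeomorphism with Jacobian $J$. Then $f$ is invex with $\eta(y,x)=J(x)^{-1}(\varphi(y)-\varphi(x))$. Suppose that, on $S$, the map $\varphi$ is $\ell$-Lipschitz, $J^{-1}$ is $\beta$-Lipschitz, $\|J^{-1}\|\le a$, and $\|\varphi-\varphi(x^*)\|\le R$. We may then take
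\[
D=aR,\qquad \Lambda=\max\{1,a\ell+\beta R\}.
\]
Theorem~\ref{thm:main} gives $\calO(\varepsilon^{-1/2})$ gradients without access to $H$ or $\varphi$. Under this additional regularity of $\varphi$, it improves the $\widetilde\calO(\varepsilon^{-1})$ bound of \citet{fhh}. The tangent cone condition of Theorem~\ref{thm:proj} holds when $\varphi(\calA)$ is convex.

\subsection{Functions satisfying the PL inequality}

Suppose that $\|\nabla f\|^2\ge2\mu F$ and that $\nabla f$ is $L$-Lipschitz. Then $W=\nabla f/\mu$ satisfies \eqref{eq:invex} with $\Lambda=L/\mu$. Theorem~\ref{thm:strong} gives the factor $L/\mu$, in agreement with the lower bound of \citet{yue}. Any field satisfying \eqref{eq:invex} with $\Lambda\ll L/\mu$ gives a faster rate, down to the factor $\sqrt{L/\mu}$ when $\Lambda=1$.

\subsection{Geodesically convex and quasar-convex functions}

Let $f$ be geodesically convex on a Hadamard manifold with curvature at least $-\kappa$, and let $S$ lie within distance $D$ of $x^*$. The field $W$ is the gradient of $\frac12d(\cdot,x^*)^2$. Hessian comparison gives $\Lambda=\sqrt\kappa D\coth(\sqrt\kappa D)$, so our bounds have the square-root dependence on this constant discussed by \citet{cb}.

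For $\gamma$-quasar-convex functions, $W=(x-x^*)/\gamma$ and $\Lambda=1/\gamma$. Theorem~\ref{thm:main} recovers the exponent of \citet{hinder}. Their method, which is designed for this kernel, has a better dependence on $\gamma$.

\section{Conclusion and future work}

A bounded Lipschitz kernel is enough to accelerate smooth invex minimization, even when the kernel is unknown. The optimal rate is of order $LD^2\min\{\Lambda/k^2,1/k\}$. Our method needs an upper bound on $\Lambda$, and it would be useful to adapt to this constant. It also remains open whether a deterministic method can avoid the logarithmic cost of bisection, and whether Theorem~\ref{thm:proj} extends to invex sets that are not convex.

\appendix

\section{Proofs of the upper bounds}

Dividing $f$ by $L$ leaves $W$, $\Lambda$, $D$ and the iterates unchanged, and replaces $\mu$ by $\mu/L$. We therefore take $L=1$ throughout this appendix. We first isolate the properties of a step that the analysis uses.

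\begin{definition}[Admissible step]
Let $B\ge4$ and $\delta=f(x)-f(x^+)$. A step $(y,g,x^+)$ from $(x,v,\theta)$ is \emph{$B$-admissible} if:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(S1)] $y,x^+\in\calA$, $f(x^+)\le f(y)\le f(x)$, and $\inner g{W(y)}\ge\inner{\nabla f(y)}{W(y)}$;
\item[(S2)] $\|v-g\|^2\le(1+\theta)\|v\|^2+B\delta$;
\item[(S3)] the geodesics from $x$ to $y$ and from $y$ to $x^+$ each have squared length at most $B(\|v\|^2+\delta)$.
\end{enumerate}
\end{definition}

\begin{lemma}[One epoch]\label{lem:epoch}
Suppose that \eqref{eq:invex} and Assumption~\ref{as:lip} hold. Consider an epoch of $N$ $B$-admissible steps with $\Gamma=24B^2$, starting in $S$. Let $F_{\rm in}$ and $F_{\rm out}$ be the initial and final values of $F$. Then
\[
5F_{\rm out}\le F_{\rm in}+12\Big(\frac{\Gamma^2\Lambda}{N^2}-\frac\mu2\Big)q
\]
for some real number $q$ with $0\le q\le\sup_S\|W\|^2$.
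\end{lemma}

\begin{proof}
Index the steps of the epoch by $i=0,\dots,N-1$, so that $v_0=0$ and $(1+\theta)v_{i+1}=v_i-g_i$. Note that $2/N\le\theta\le1$. By (S1), all points $x_i,y_i$ lie in $S$, and $F(y_i)\ge F_{\rm out}$. Put
\[
\Delta=F_{\rm in}-F_{\rm out}=\sum_i\delta_i,\qquad V=B\Delta/\theta\ge\Delta.
\]

\emph{Size of the momentum.} Dividing (S2) by $1+\theta$ gives $(1+\theta)\|v_{i+1}\|^2\le\|v_i\|^2+B\delta_i$. Sum over $i$, and write $\ell_i^2=B(\|v_i\|^2+\delta_i)$. We obtain
\begin{equation}\label{eq:energy}
\sum_{i=0}^N\|v_i\|^2\le V,\qquad \sum_{i=0}^{N-1}\ell_i^2\le2BV.
\end{equation}

\emph{Pairing with the kernel.} Let $W_i=W(y_i)$, $P_0=0$ and $P_{i+1}=\inner{v_{i+1}}{W_i}$. The momentum update gives
\begin{equation}\label{eq:pair}
\inner{g_i}{W_i}=P_i-(1+\theta)P_{i+1}+r_i,
\end{equation}
where $r_0=0$ and $r_i=\inner{v_i}{W_i-W_{i-1}}$ for $i\ge1$. Apply Assumption~\ref{as:lip} from $y_{i-1}$ to $x_i$ and from $x_i$ to $y_i$. By (S3), $|r_i|\le\Lambda\|v_i\|(\ell_{i-1}+\ell_i)$. The Cauchy--Schwarz inequality and \eqref{eq:energy} yield
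\begin{equation}\label{eq:variation}
\sum_i|r_i|\le2\sqrt{2B}\,\Lambda V.
\end{equation}

\emph{Weighted summation.} Let $\omega_i=(1-i/N)^2$ and $Q=\sum_{i<N}\omega_i\|W_i\|^2$. We have $\omega_N=0$, $\sum_{i<N}\omega_i\ge N/3$, and
\[
0\le(1+\theta)\omega_i-\omega_{i+1}\le(\theta+2/N)\sqrt{\omega_i}\le2\theta\sqrt{\omega_i}.
\]
Summation by parts, followed by Cauchy--Schwarz and \eqref{eq:energy}, gives
\begin{equation}\label{eq:friction}
\begin{split}
\sum_{i<N}\omega_i\big(P_i-(1+\theta)P_{i+1}\big)
&=-\sum_{i<N}\big((1+\theta)\omega_i-\omega_{i+1}\big)P_{i+1}\\
&\le2\theta\sqrt{QV}\le\frac{\theta^2Q}{\Lambda}+\Lambda V.
\end{split}
\end{equation}
By (S1) and \eqref{eq:invex}, $\inner{g_i}{W_i}\ge F_{\rm out}+\frac\mu2\|W_i\|^2$. Multiply \eqref{eq:pair} by $\omega_i$ and sum. Using \eqref{eq:variation}, \eqref{eq:friction} and $1+2\sqrt{2B}\le2B$, we find
\[
\frac N3F_{\rm out}\le2B\Lambda V+\Big(\frac{\theta^2}{\Lambda}-\frac\mu2\Big)Q.
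\]
Since $\theta=24B^2\Lambda/N$, we have $2B\Lambda V=N\Delta/12$. Multiplying by $12/N$ proves the lemma with $q=Q/N$.
\end{proof}

\begin{lemma}\label{lem:step}
The unconstrained step is $4$-admissible, and $f(x^+)\le f(y)-\frac12\|g\|^2$.
\end{lemma}

\begin{proof}
Smoothness gives $f(x^+)\le f(\Exp_y(-g))\le f(y)-\frac12\|g\|^2$, and \eqref{eq:bisect} gives $f(y)\le f(x)$. This proves (S1) and $\|g\|^2\le2\delta$. Also $h\le\delta$, because $\delta\ge0$ and $f(x^+)\le\Phi(1)$.

Put $s=t_+-t_-\le\theta$. By \eqref{eq:bisect} and smoothness at $y$,
\[
-sh\le\Phi(t_+)-\Phi(t_-)\le s\inner gv+\tfrac12s^2\|v\|^2.
\]
Thus $-2\inner gv\le2\delta+\theta\|v\|^2$. Adding $\|v\|^2+\|g\|^2$ proves (S2). The two geodesics have lengths at most $\|v\|$ and $\max\{\|v\|,\|g\|\}$, which proves (S3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:invex}, $F(y)\le D\|g\|$. Lemma~\ref{lem:step} then gives $F(x^+)\le F(y)-F(y)^2/(2D^2)$. Whenever $F(x^+)>0$, it follows that
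\[
\frac1{F(x^+)}\ge\frac1{F(y)}+\frac1{2D^2}\ge\frac1{F(x)}+\frac1{2D^2}.
\]
Hence $F(x_k)\le2D^2/k$. This also proves the other bound for $k<N_0$, since $N_0\le2\Gamma\Lambda$.

Let $E_j$ be the value of $F$ at the end of epoch $j$. Lemma~\ref{lem:epoch} with $\mu=0$ gives, for $j\ge1$,
\[
N_j^2E_j\le\tfrac45N_{j-1}^2E_{j-1}+\tfrac{12}5\Gamma^2\Lambda D^2.
\]
By induction,
\begin{equation}\label{eq:epochs}
N_j^2E_j\le\max\{N_0^2E_0,\;12\Gamma^2\Lambda D^2\}.
\end{equation}
Moreover, $N_0^2E_0\le2N_0D^2\le4\Gamma\Lambda D^2$. If $j$ is the last epoch completed after $k$ iterations, then $k<4N_j$, and so $F(x_k)\le E_j\le192\Gamma^2\Lambda D^2/k^2$.

Finally, $1/\theta\le2^{j+1}$ in epoch $j$, and at least $2^j-1$ iterations precede that epoch. This gives the count of function values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
The choice of $N$ ensures $\Gamma^2\Lambda/N^2\le\mu/2$. By Lemma~\ref{lem:epoch}, every epoch divides $F$ by at least $5$, and $F$ never increases within an epoch.

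Next, \eqref{eq:invex} gives $F(y)\le\|g\|\|W(y)\|-\frac\mu2\|W(y)\|^2\le\|g\|^2/(2\mu)$. By Lemma~\ref{lem:step}, $F(x^+)\le(1-\mu)F(y)\le(1-\mu)F(x)$. For the gradient count, use the first bound when $\Lambda\le1/\mu$ and the second when $\Lambda>1/\mu$.
\end{proof}

\begin{lemma}\label{lem:projstep}
In the setting of Theorem~\ref{thm:proj}, the projected step from a point of $S$ is $8$-admissible.
\end{lemma}

\begin{proof}
\emph{The inner iteration.} Fix $t$, and put $\nu=(2/3)^{m-1}\le\theta/32$. On $\calA$, the function $H_t$ is $1$-strongly convex and has a $3$-Lipschitz gradient. Let $p^*$ be its minimizer over $\calA$, and let $H_t^*=H_t(p^*)$. The iteration map
\[
p\mapsto\Pi\big((p-\nabla f(p)+2x+2tv)/3\big)
\]
is $\frac23$-Lipschitz and fixes $p^*$. The point $p_{i+1}$ minimizes the upper model $H_t(p_i)+\inner{\nabla H_t(p_i)}{p-p_i}+\frac32\|p-p_i\|^2$ over $\calA$. Comparing with $p_i$ and with $p^*$ gives
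\begin{equation}\label{eq:inner}
H_t(p_{i+1})\le H_t(p_i)-\tfrac32\|p_{i+1}-p_i\|^2,\qquad H_t(p_{i+1})\le H_t^*+\|p_i-p^*\|^2.
\end{equation}
In particular, $\Phi(t)\le H_t(x)=f(x)+t^2\|v\|^2$, so $\Phi(0)\le f(x)$ as bisection requires. By contraction and strong convexity,
\begin{equation}\label{eq:innergap}
\Phi(t)-H_t^*\le\nu^2\|x-p^*\|^2\le2\nu^2\big(H_t(x)-H_t^*\big).
\end{equation}

\emph{Property (S1).} Put $G=2(x+t_-v-y)$. By \eqref{eq:bisect}, $f(y)+\frac14\|G\|^2=\Phi(t_-)\le f(x)$. Hence $f(x^+)\le f(y)\le f(x)$ and $\|G\|^2\le4\delta$. Also $h\le\delta$, since $f(x^+)\le\Phi(1)$. The vector
\[
g-\nabla f(y)=3(p_{m-1}-p_m)-\nabla H_{t_-}(p_{m-1})
\]
lies in the normal cone of $\calA$ at $y$, while $-W(y)$ lies in the tangent cone. Thus $\inner{g-\nabla f(y)}{W(y)}\ge0$.

\emph{Property (S3).} Put $Z=\|v\|^2+\delta$. We have $\|y-x\|\le\|v\|+\sqrt\delta\le\sqrt{2Z}$. If $x^+\ne y$, then $x^+=p(1)$, and $\Phi(1)\le f(x)+\|v\|^2$ gives $\|x^+-x-v\|^2\le Z$. Therefore
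\[
\|x^+-y\|\le\sqrt Z+\|v\|+\sqrt\delta\le(1+\sqrt2)\sqrt Z\le\sqrt{8Z}.
\]

\emph{Property (S2).} Let $s=t_+-t_-$, so that $\theta/16<s\le\theta/8$, and let $\epsilon=\Phi(t_+)-H_{t_+}^*$. Bisection ensures $\Phi(t_+)\ge f(x)-\delta$. By \eqref{eq:innergap}, $\epsilon\le2\nu^2(Z+\epsilon)$. Hence $\epsilon\le4\nu^2Z$ and $\epsilon/s\le\theta Z/16$. Furthermore,
\[
\Phi(t_+)-\epsilon\le H_{t_+}(y)=\Phi(t_-)+s\inner Gv+s^2\|v\|^2.
\]
With \eqref{eq:bisect}, this gives $-\inner Gv\le\delta+\frac\theta8\|v\|^2+\frac\theta{16}Z$. Consequently,
\[
\|v-G\|^2\le(1+\tfrac38\theta)\|v\|^2+\tfrac{49}8\delta.
\]
For $t=t_-$, the first inequality in \eqref{eq:inner} gives $\frac32\|p_1-p_0\|^2\le H_t(x)-f(y)\le Z$. By contraction,
\[
\|g-G\|\le2\|p_m-p_{m-1}\|\le2\nu\|p_1-p_0\|\le\tfrac{\theta}{16}\sqrt Z.
\]
Since $\theta\le1$, we conclude that
\[
\|v-g\|^2\le(1+\tfrac\theta4)\|v-G\|^2+(1+\tfrac4\theta)\|g-G\|^2\le(1+\theta)\|v\|^2+8\delta.\qedhere
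\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
By Lemma~\ref{lem:projstep}, Lemma~\ref{lem:epoch} applies with $B=8$. For (a), it gives \eqref{eq:epochs} as before, and now $N_0^2E_0\le4\Gamma^2\Lambda^2F(x_0)$. If $j$ is the last completed epoch, then $F(x_k)\le16N_j^2E_j/k^2$. If $k<N_0$, then $F(x_k)\le N_0^2F(x_0)/k^2$. For (b), we have $\Gamma^2\Lambda/N^2\le\mu/2$, so every epoch divides $F$ by at least $5$.
\end{proof}

\section{Proof of the lower bounds}

We use a piecewise quadratic variant of the chain function of \citet{carmon}, which \citet{hinder} adapted to quasar-convex problems. A multiple of $x-x^*$ is too large a kernel to give the right dependence on $\Lambda$. The new ingredient is a Lipschitz field concentrated on the first unfinished part of the chain.

Fix integers $T,n\ge1$, and put $m=Tn$ and $\sigma=1/n^2$. For $z\in\real^m$, let $(Kz)_1=z_1/\sqrt n$ and $(Kz)_j=z_j-z_{j-1}$ for $j\ge2$. Let $\Upsilon$ be the even function with $\Upsilon(0)=0$ and $\Upsilon'(t)=\min\{t,|1-t|\}$ for $t\ge0$. Define
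\[
f(z)=\tfrac12\|Kz\|^2+\sigma\sum_{j=1}^m\Upsilon(z_j).
\]
The gradient of $f$ is $5$-Lipschitz, and its minimum is $f(0)=0$. We start at $\mathbf 1=(1,\dots,1)$. Since $\Upsilon(1)=\frac14$, we have $f(\mathbf 1)=\frac1{2n}+\frac{\sigma m}4\le\frac34\sigma m$.

\begin{lemma}[A kernel for the chain]\label{lem:hard}
There is a $129T$-Lipschitz field $W$ on $\real^m$ such that, everywhere,
\[
\inner{\nabla f}{W}\ge f,\qquad \inner{\nabla f}{W}\ge\frac{\sigma}{10^6T}\|W\|^2.
\]
Moreover, $\|W\|\le355T\sqrt n$ on $\{f\le f(\mathbf 1)\}$.
\end{lemma}

\begin{proof}
Let $p$ be the projection of $z$ onto $[-1,1]^m$, let $e=z-p$, and let $\bar e$ be the projection of $e$ onto the ball of radius $\sqrt n$ about $0$. With $\rho=1/(96n)$ and $\chi_0=1$, define
\[
\chi_j=\prod_{i\le j}(1+\rho p_i^2)^{-1},\qquad U_j=\chi_jp_j,\qquad W=z+32T(U+\bar e).
\]
Since $\chi_{j-1}-\chi_j=\rho\chi_jp_j^2$, the quantity $X=\sum_j\chi_jp_j^2$ satisfies $\|U\|^2\le X\le1/\rho$.

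\emph{Size.} We have $\|U\|\le10\sqrt n$ and $\|p\|\le T\sqrt n$, so
\begin{equation}\label{eq:size}
\|W\|\le\|e\|+353T\sqrt n.
\end{equation}
Observe that $\Upsilon(z_j)=\Upsilon(p_j)+\frac12e_j^2$. On the sublevel set, this gives $\|e\|^2\le\frac32m$, which proves the last claim.

\emph{Lipschitz constant.} Put $s_j=\sum_{i\le j}p_i^2$, so that $\rho s_j\chi_j\le1$. Regard $\chi_j$ as a function of $p$. Its derivative $\dot\chi_j$ in a unit direction satisfies $|\dot\chi_j|\le2\rho\chi_j\sqrt{s_j}$. Hence
\[
\sum_jp_j^2\dot\chi_j^2\le4\rho\sum_j\chi_jp_j^2\,(\rho s_j\chi_j)\le4\rho X\le4.
\]
Thus $U$ is $3$-Lipschitz in $p$. The maps $z\mapsto p$ and $z\mapsto\bar e$ are $1$-Lipschitz, so $W$ is $(1+128T)$-Lipschitz.

\emph{Three inner products.} We have
\[
\Upsilon'(z_j)=\Upsilon'(p_j)+e_j,\qquad e_j\Upsilon'(p_j)=0,\qquad p_je_j\ge0,\qquad p_j\Upsilon'(p_j)\ge0.
\]
Also $(Kp)_j(Ke)_j\ge0$, because $p_j$ and $e_j$ are nondecreasing functions of $z_j$ that vanish at $0$. It follows that
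\begin{equation}\label{eq:z}
\inner{\nabla f}{z}\ge\|Kz\|^2+\sigma\|e\|^2
\end{equation}
and $\inner{\nabla f}{e}\ge\|Ke\|^2+\sigma\|e\|^2\ge2\|Ke\|\|e\|/n$. Considering $\|e\|\le\sqrt n$ and $\|e\|>\sqrt n$ separately, we get
\begin{equation}\label{eq:e}
\inner{\nabla f}{\bar e}\ge\min\{\|Ke\|^2,\;2\|Ke\|/\sqrt n\}.
\end{equation}
Next, $(KU)_1=\chi_1(Kp)_1$ and $(KU)_j=\chi_{j-1}(Kp)_j-\rho\chi_jp_j^3$ for $j\ge2$. Put
\[
E=\sum_j\chi_j\big((Kp)_j^2+\sigma p_j\Upsilon'(p_j)\big).
\]
Using $\chi_j\le\chi_{j-1}\le1$, $|p_j|\le1$ and Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:U}
\inner{\nabla f}{U}\ge E-\rho\sum_j\chi_j|p_j|\big(|(Kp)_j|+|(Ke)_j|\big)\ge E-\rho\sqrt X\big(\sqrt E+\|Ke\|\big).
\end{equation}

\emph{Case 1: every $|z_j|\le\frac12$.} Here $e=0$ and $E\ge\sigma X$. By \eqref{eq:U}, $\inner{\nabla f}U\ge(1-\rho n)E\ge\sigma X/2$. Also $\inner{\nabla f}z=2f\ge\sigma\|z\|^2$. Therefore $\inner{\nabla f}W\ge f$ and
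\[
\|W\|^2\le2\|z\|^2+2048T^2X\le\frac{128T}{\sigma}\inner{\nabla f}W.
\]

\emph{Case 2: some $|z_j|>\frac12$.} Let $J$ be the first such index. We claim that $E\ge1/(32n)$. If $\chi_{J-1}\le\frac12$, then
\[
E\ge\sigma\sum_{j<J}\chi_jp_j^2=\frac{\sigma(1-\chi_{J-1})}{\rho}\ge\frac{48}n.
\]
Otherwise $\chi_j\ge\frac14$ for all $j\le J$, and
\[
\tfrac14<p_J^2=n(Kp)_1^2+\sum_{j=2}^J\big((Kp)_j^2+2p_{j-1}(Kp)_j\big)
\le2n\Big(\sum_{j\le J}(Kp)_j^2+\sigma\sum_{j<J}p_j^2\Big)\le8nE.
\]
This proves the claim.

Now add \eqref{eq:e} and \eqref{eq:U}. We have $\rho\sqrt X\le\sqrt\rho$ and $\sqrt{\rho E}\le(E+\rho)/2$. We also have $\min\{t^2,2t/\sqrt n\}-\sqrt\rho\,t\ge-\rho/4$ for $t\ge0$. Hence
\[
\inner{\nabla f}{U+\bar e}\ge\frac E2-\frac{3\rho}4\ge\frac1{128n}.
\]
Together with \eqref{eq:z} and $\Upsilon(p_j)\le\frac14$, this gives
\[
\inner{\nabla f}W\ge\|Kz\|^2+\sigma\|e\|^2+\frac{\sigma m}4\ge f.
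\]
Finally, \eqref{eq:size} gives $\|W\|^2\le2\|e\|^2+2\cdot353^2\,Tm\le10^6T(\|e\|^2+m/4)$, which proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For any field satisfying \eqref{eq:invex} everywhere, $\eta(y,x)=-W(x)$ is a valid kernel, because $f(y)\ge f(x^*)$.

\emph{Each query reveals one coordinate.} If $z_j=1$ for all $j>i$, then $\nabla f(z)$ is supported on the first $i+1$ coordinates, since $\Upsilon'(1)=0$. After $k$ gradients, the output of a span method therefore has $z_j=1$ for all $j>k$.

For a deterministic method, we use the rotation argument of \citet{ny}. Consider $x\mapsto f(\mathbf 1+O^\top x)$ on $\real^{m+k+1}$, started at $0$, where $O$ has orthonormal columns $o_1,\dots,o_m$. The field $OW(\mathbf 1+O^\top x)$ satisfies the same bounds as $W$. Choose $o_i$ after the $i$th query, orthogonal to the earlier columns and to the first $i$ queries. Choose the columns after $o_k$ orthogonal also to the output. The answer to query $i$ depends only on $o_1,\dots,o_i$, so these choices are consistent. Again the output has $z_j=1$ for all $j>k$.

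In both cases, if $m\ge2k$, the error of the output is at least
\begin{equation}\label{eq:gap}
\frac{\sigma(m-k)}4\ge\frac{\sigma m}8=\frac T{8n}\ge\frac{f(\mathbf 1)}6.
\end{equation}

\emph{Part (a).} Replacing $f$ by $af(\cdot/r)$ and $W$ by $rW(\cdot/r)$ produces any prescribed $L$ and $D$. It preserves $\Lambda$ and the ratio $F/(LD^2)$, so it suffices to bound this ratio.

If $\Lambda\ge129$, take $T=\min\{\lfloor\Lambda/129\rfloor,k\}$ and $n=\lceil2k/T\rceil$. Then $2k\le m\le3k$ and $T\ge\min\{\Lambda,k\}/258$. By Lemma~\ref{lem:hard} and \eqref{eq:gap}, the ratio is at least
\[
\frac{T/(8n)}{5\cdot355^2\,T^2n}=\frac{T}{40\cdot355^2\,m^2}\ge c_0\frac{\min\{\Lambda,k\}}{k^2}.
\]

If $1\le\Lambda<129$, take instead $m=n=2k$, $f(z)=\frac12\|Kz\|^2$ and $W(z)=z$. This function is convex and has a $4$-Lipschitz gradient, and each query again reveals one coordinate. Cauchy--Schwarz gives $z_j^2\le4nf(z)$ for every $j$. Since $f(\mathbf 1)=1/(2n)$, we have $\|W\|^2\le2n$ on the sublevel set. The output has $z_m=1$, so its error is at least $1/(4n)$. The ratio is at least $1/(128k^2)$, which suffices.

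\emph{Part (b).} By Lemma~\ref{lem:hard}, the field $2W$ is $258T$-Lipschitz and satisfies \eqref{eq:invex} with modulus $\sigma/(2\cdot10^6T)$. The ratio of the smoothness constant to this modulus is $10^7Tn^2$. Take
\[
T=\lfloor\Lambda/258\rfloor,\qquad n=\Big\lfloor\sqrt{L/(10^7T\mu)}\Big\rfloor.
\]
Both are at least $1$ by hypothesis. After multiplying $f$ by $L/5$, the instance is $\mu$-strongly invex. Moreover, $m=Tn$ is at least an absolute constant times $\sqrt{\Lambda L/\mu}$. Thus $m\ge2k$ when $c_0$ is small enough, and \eqref{eq:gap} applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:rigid}}

Fix $x$ and $z$. The two sides of \eqref{eq:triangle} are differentiable in $y$ and agree at $y=x$, so their gradients agree there:
\begin{equation}\label{eq:firstvar}
\nabla_x\|\eta(x,z)\|^2=-c\,\eta(z,x).
\end{equation}
Let $\gamma$ be a nonconstant curve satisfying \eqref{eq:curves}, with $\gamma(0)=z$. Then $\|\eta(\gamma(u),z)\|^2=u^2\|\dot\gamma(0)\|^2$ and $\eta(z,\gamma(u))=-u\dot\gamma(u)$. Differentiating the first identity by means of \eqref{eq:firstvar} gives
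\[
2\|\dot\gamma(0)\|^2=c\|\dot\gamma(u)\|^2\qquad\text{for }0<u\le1.
\]
In particular $\dot\gamma(0)\ne0$. Letting $u\to0$ shows that $c=2$, so $\gamma$ has constant speed. Its length equals both $\|\eta(\gamma(1),z)\|$ and $\|\eta(z,\gamma(1))\|$. Since any two points are joined by such a curve, $\|\eta(x,z)\|=\|\eta(z,x)\|$ for all $x,z$.

By \eqref{eq:firstvar}, the continuous function $x\mapsto\|\eta(x,z)\|$ now has a gradient of norm $1$ wherever it is positive. It is therefore $1$-Lipschitz, and it vanishes at $z$. Hence the length of $\gamma$ is at most $d(z,\gamma(1))$, and $\gamma$ is a minimizing geodesic. \qed

\end{document}
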